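# A staircase law for the number of function values in well-conditioned minimization without derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** A quadratic function of $n$ variables has $m^*=\frac12(n+1)(n+2)$ parameters. Powell observed that least Frobenius norm updating of quadratic models can give high accuracy after fewer than $m^*$ values of the objective function. We determine how far such savings can go, when function values are exact and algorithms may be randomized. Let the objective function be uniformly convex with bounded and Lipschitz continuous second derivatives, the constants being independent of $n$, and let its minimizer lie in the unit ball. We prove that, for every positive non-integer $a$, the worst case number of values needed to find the minimizer to within $\exp(-n^a)$ is $(\lfloor a\rfloor+o(1))\,m^*$ as $n\to\infty$. Thus the cost of accuracy is a staircase whose steps have height $m^*$. It is attained by steepest descent iterations followed by least Frobenius norm updating with only $n+2$ interpolation points. We also answer exactly a question of Gear that was studied by Yao in 1975: for every $n\ge2$, an algorithm that uses fewer than $m^*$ values fails to return the exact minimizer of almost every strictly convex quadratic.

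## 1. Introduction

We consider the calculation of the minimizer $x^*$ of a function $F(x)$, $x\in\mathbb R^n$, $n\ge2$, when only values of $F$ are available. Many algorithms for this task employ a quadratic model $Q\approx F$, which has

$$m^*=\tfrac12(n+1)(n+2)$$

parameters. Powell (2004) lets each new model $Q^+$ interpolate only $m$ values of $F$, where $n+2\le m\le m^*$, and he fixes the remaining parameters by minimizing $\|\nabla^2Q^+-\nabla^2Q\|_F$. If $F$ is quadratic, this construction gives the identity

$$\|\nabla^2Q^+-\nabla^2F\|_F^2=\|\nabla^2Q-\nabla^2F\|_F^2-\|\nabla^2Q^+-\nabla^2Q\|_F^2. \tag{1.1}$$

One of his calculations with $n=160$ achieves high accuracy after 9688 values of $F$, although $m^*=13041$. He conjectures that suitable models may be obtainable from fewer than order $n^2$ values, because an accurate solution may not need an accurate model. Later he investigated rates of convergence experimentally, down to errors of about $10^{-5000}$ (Powell, 2013). We address the question behind that work. How many values of $F$ does a given accuracy require, and is least Frobenius norm updating able to attain this number?

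The question needs a class of functions. We fix a constant $\mu\in(0,\frac12]$, and we let $\mathcal G_n$ be the set of twice continuously differentiable functions that satisfy

$$\mu I\preceq\nabla^2F(x)\preceq\mu^{-1}I,\qquad \|\nabla^2F(x)-\nabla^2F(y)\|\le\|x-y\|,\qquad \|x^*\|\le1, \tag{1.2}$$

for all $x,y\in\mathbb R^n$. Norms without a subscript are Euclidean or spectral. In view of equation (1.1), we also consider the subset $\mathcal F_n\subset\mathcal G_n$ that is defined by the further condition

$$\|\nabla^2F(x)-I\|_F\le\mu/8,\qquad x\in\mathbb R^n. \tag{1.3}$$

An *algorithm* chooses each point of evaluation, and finally an estimate $z$ of $x^*$, as a Borel function of the previous values of $F$ and of a random seed. Arithmetic is exact, and there are no restrictions on storage or routine work. For a class $\mathcal C$, we let $N(\mathcal C,\varepsilon)$ be the least number of values with which some algorithm achieves $\|z-x^*\|\le\varepsilon$, with probability at least $2/3$, for every $F\in\mathcal C$. The letter $c$ denotes positive constants that depend only on $\mu$.

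Our main result is that $N/m^*$ is close to an integer for nearly all accuracies of the form $\exp(-n^a)$. Specifically, if $a$ is any fixed positive number that is not an integer, then

$$N\big(\mathcal G_n,\exp(-n^a)\big)=\big(\lfloor a\rfloor+o(1)\big)\,m^*,\qquad n\to\infty. \tag{1.4}$$

For the class $\mathcal F_n$ we locate the steps more precisely. For every fixed positive integer $p$, we find

$$N(\mathcal F_n,\varepsilon)=(p+o(1))\,m^*\qquad\text{if}\qquad n^p\log n\ll\log(1/\varepsilon)\ll n^{p+1}\log n, \tag{1.5}$$

where $\ll$ means that the ratio tends to zero. Moreover, $N(\mathcal F_n,\varepsilon)=o(n^2)$ holds if and only if $\log(1/\varepsilon)=o(n\log n)$. This is the exact range in which the savings conjectured by Powell are available on $\mathcal F_n$. Just beyond it, every algorithm has to pay for almost a whole quadratic model. That payment then buys about $n$ times as many digits before another one is due.

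The source of the lower bounds is a property of quadratic functions. Gear asked how many values are needed to minimize a quadratic exactly, and Yao (1975) proved that deterministic algorithms need a number of order $n^2$. We show that the answer is exactly $m^*$ for every $n\ge2$. This holds for randomized algorithms and for almost every strictly convex quadratic. Further, $(1-o(1))\,m^*$ values are needed as soon as $\log(1/\varepsilon)\gg n\log n$, even if the condition number is known to be very close to one.

The closest earlier work is that of Dorn *et al.* (2026). For randomized algorithms and quadratics with condition number $\kappa$, they obtain the lower bound $n\min\{n,\sqrt\kappa\}/4096$ at high accuracy. It reaches order $n^2$ only when $\kappa$ is at least of order $n^2$. They also show that order $n\log(1/\varepsilon)$ values are needed for well-conditioned functions whose first derivatives are merely Lipschitz continuous. Hence some assumption on the continuity of $\nabla^2F$ is essential to equation (1.4).

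Other recent lower bounds for exact function values are due to Wu *et al.* (2026) in the smooth case, and to Kerger (2026) and Zhang *et al.* (2026) in the nonsmooth case. Linear equations have been studied with other kinds of information, namely scalar products with rows (Rabin, 1972) and matrix-vector products (Braverman *et al.*, 2020; Dereziński, Epperly and Meyer, 2026). Upper bounds for methods in the style of Powell are given by Chaudhry and Scheinberg (2025) and by Chaudhry, Scheinberg and Sun (2026), but they concern stationary points of nonconvex functions.

Our upper bound combines known ideas. They are the symmetric Broyden formula (Powell, 1970), its analysis by Broyden, Dennis and Moré (1973), the derivation of explicit superlinear rates from such an analysis (see Jin and Mokhtari, 2023), and the repeated use of one matrix of differences (Shamanskii, 1967; Brent, 1973). The main novelty is the lower bound that matches it.

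Section 2 shows how the updating with $m=n+2$ can provide both a symmetric Broyden correction and a complete revision of $\nabla^2Q$. These operations give the algorithm and the upper bound of Section 3. Section 4 presents the matrix inequality on which the lower bounds depend. It is applied to random quadratics in Section 5, where Gear's question is answered. In Section 6 such quadratics are nested inside each other, which yields the laws (1.4) and (1.5). Finally, Section 7 discusses the scope of the results.

## 2. Updating with $n+2$ interpolation points

Let $F$ be in $\mathcal G_n$, and let the affine hull of the interpolation points $y_1,\ldots,y_{n+2}$ be $\mathbb R^n$. Then the equations $\sum_i\lambda_i=0$ and $\sum_i\lambda_iy_i=0$ have a nonzero solution that is unique apart from scaling. We define

$$\Lambda f=\sum_i\lambda_if(y_i)\qquad\text{and}\qquad S=\tfrac12\sum_i\lambda_i\,y_iy_i^T.$$

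Every quadratic $f$ satisfies $\Lambda f=\langle S,\nabla^2f\rangle$, where the brackets denote the Frobenius scalar product. A quadratic with second derivative matrix $G^+$ can interpolate $F$ at all the points if and only if $\langle S,G^+\rangle=\Lambda F$, and then it is unique. Therefore, if $S\ne0$, the least Frobenius norm update of a model with $\nabla^2Q=G$ is well defined, and it gives

$$G^+=G+\frac{\Lambda F-\langle S,G\rangle}{\|S\|_F^2}\,S. \tag{2.1}$$

We write $G^*=\nabla^2F(x^*)$ and $E=G-G^*$. We let $R$ be $F$ minus its quadratic Taylor polynomial at $x^*$, so $\|\nabla^2R(y)\|\le\|y-x^*\|$. With $\hat S=S/\|S\|_F$, $\alpha=\langle E,\hat S\rangle$ and $\eta=\Lambda R/\|S\|_F$, formula (2.1) provides

$$E^+=E+(\eta-\alpha)\hat S\qquad\text{and}\qquad\|E^+\|_F^2=\|E\|_F^2-\alpha^2+\eta^2. \tag{2.2}$$

Two configurations are particularly simple. Let $q_1,\ldots,q_n$ be an orthonormal basis. If three of the points are distinct and lie on a line parallel to $q_i$, then $S$ is a nonzero multiple of $q_iq_i^T$. If four of them are the corners of a rectangle with sides parallel to $q_i$ and $q_l$, then $S$ is a nonzero multiple of $q_iq_l^T+q_lq_i^T$. In this basis, therefore, the update alters only one diagonal element of $G$, or one symmetric pair of elements. The new value is a difference quotient, which is an average of the corresponding element of $\nabla^2F$ over the segment or rectangle. Hence the new element of $E$ has modulus at most $\varrho$, if the three or four points are within distance $\varrho$ of $x^*$.

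We fix a step length $h>0$. The points are said to be in *standard position*, with centre $x$ and orthonormal basis $b_1,\ldots,b_n$, if they consist of $x$, the points $x+hb_i$, and one spare point. We employ two operations that preserve standard position. Each of them replaces one point at a time, and applies formula (2.1) after every replacement.

A *sweep* lets the spare point visit in turn the positions $x-hb_i$, $1\le i\le n$, and $x+hb_i+hb_l$, $1\le i<l\le n$. It requires $\frac12n(n+1)$ values of $F$.

A *move* changes the centre to $x^+=x+d$, where $\|d\|\ge3\sqrt n\,h$. We extend $q_1=d/\|d\|$ to an orthonormal basis $q_1,\ldots,q_n$, and proceed as follows.

1. Replace the spare point by $x^+$.
2. Choose $i$ such that $b_i^Td\neq0$, and replace $x+hb_i$ by $x^++hq_1$.
3. For $l=2,\ldots,n$, replace one of the remaining points $x+hb_i$ by $x+hq_l$. The point is chosen so that $q_1,\ldots,q_l$ and the surviving vectors $b_i$ form a basis, which is possible by the Steinitz exchange lemma.
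4. Replace $x^++hq_1$ by $x^++hq_2$. Then replace $x+hq_l$ by $x^++hq_{l+1}$ for $l=2,\ldots,n-1$.
5. Replace $x+hq_n$ by $x^++hq_1$.

The affine hull of the points is always $\mathbb R^n$, and at most $2n+1$ values of $F$ are needed. The final position is standard, with centre $x^+$, basis $q_1,\ldots,q_n$ and spare point $x$.

**Lemma 1:** Let $E$ and $E^+$ be the errors in $\nabla^2Q$ before and after one of these operations. A sweep gives

$$\|E^+\|_F\le n\,(\|x-x^*\|+2h). \tag{2.3}$$

A move gives

$$\|E^+\|_F^2+\tfrac13\|Eq_1\|^2\le\|E\|_F^2+(2n+8)\,\varrho^2, \tag{2.4}$$

where $\varrho=\max\{\|x-x^*\|,\|x^+-x^*\|\}+h$.

**Proof:** A sweep overwrites every element of $G$ in the basis $b_1,\ldots,b_n$, which implies the bound (2.3).

After stage 1 of a move, with $d_i=b_i^Td$, we may take

$$\Lambda f=f(x+d)-f(x)-\sum_i\frac{d_i}{h}\{f(x+hb_i)-f(x)\},\qquad S=\tfrac12\Big(dd^T-h\sum_id_i\,b_ib_i^T\Big).$$

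The condition on $\|d\|$ gives $\|S\|_F\ge\frac13\|d\|^2$. By subtracting from $R$ its linear Taylor polynomial at $x$, we find

$$|\Lambda R|\le\tfrac12\varrho\,(\|d\|^2+\sqrt n\,h\|d\|)\le\tfrac23\varrho\|d\|^2.$$

Thus the error $E'$ after stage 1 is given by expression (2.2) with $|\eta|\le2\varrho$.

The point sets of stages 2, 3 and 5 contain the collinear points $x$, $x^+$ and $x^++hq_1$. Those of stage 4 contain the rectangles with corners $x$, $x^+$, $x+hq_l$ and $x^++hq_l$, for $l=2,\ldots,n$. Hence these stages overwrite just the first row and column of $G$ in the new basis, which gives

$$\|E^+\|_F^2\le\|E'\|_F^2-\|E'q_1\|^2+2n\varrho^2=\|E\|_F^2-\alpha^2+\eta^2-\|E'q_1\|^2+2n\varrho^2.$$

Expression (2.2) also implies $\frac13\|Eq_1\|^2\le\|E'q_1\|^2+\alpha^2+\eta^2$. The sum of the last two inequalities yields the bound (2.4). $\square$

## 3. An algorithm and its number of function values

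Let $\rho_0=\mu^2/(300n^2)$. We assume $\varepsilon\le\rho_0$ for the moment, and we choose $h=\varepsilon^2/(100\sqrt n)$. An *iteration* begins in standard position and calculates

$$d=-G^{-1}\nabla Q(x),$$

which is the step from the centre to the minimizer of the model. If $\|d\|\le\frac12\varepsilon$, the whole calculation ends with $z=x$. Otherwise the centre is moved to $x+d$, which is allowed because $\frac12\varepsilon\ge3\sqrt n\,h$. We write $e=\|x-x^*\|$.

**Lemma 2:** Let the condition

$$\Phi:=\|E\|_F^2+29ne^2\le\psi^2\le\mu^2/25 \tag{3.1}$$

hold in standard position. Then either termination occurs during the next $k$ iterations with $\|z-x^*\|\le\varepsilon$, or these iterations multiply $e$ by at most $\{12\psi^2/(\mu^2k)\}^{k/2}$.

**Proof:** We consider one iteration that starts with $\Phi\le\mu^2/25$. Then $\|E\|\le\mu/5$, $G\succeq\frac45\mu I$ and $e\le\mu/15$. The function $Q-F$ vanishes at $x$ and $x+hb_i$, and its second derivative matrix has norm at most one between these points. Hence $\|\nabla Q(x)-\nabla F(x)\|\le\frac12\sqrt n\,h$. It follows that $\zeta=\nabla Q(x)-G^*(x-x^*)$ satisfies

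$$\|\zeta\|\le\tfrac12\sqrt n\,h+\tfrac12e^2\le\max\{e,\varepsilon/10\}^2.$$

The point $x^+=x+d$ has the properties

$$G(x^+-x^*)=E(x-x^*)-\zeta\qquad\text{and}\qquad G^*(x^+-x^*)=-Ed-\zeta. \tag{3.2}$$

If $e<\varepsilon/10$, the first of these equations gives $\|d\|\le\frac12\varepsilon$, so termination occurs with the required accuracy. Otherwise it gives

$$e^+:=\|x^+-x^*\|\le\tfrac14e+\tfrac{5}{4\mu}e^2\le\tfrac13e,$$

and hence $\frac23e\le\|d\|\le\frac43e$. Therefore termination implies $e\le\varepsilon$ in this case too.

If a move is made, the second part of expression (3.2) provides $\mu e^+/e\le\frac43\|Eq_1\|+e$, so

$$\tfrac1{12}(\mu e^+/e)^2\le\tfrac13\|Eq_1\|^2+\tfrac16e^2.$$

Lemma 1 applies with $\varrho\le2e$, and $4(2n+8)\le24n$. Because $25ne^2+29n(e^+)^2\le29ne^2$, we deduce

$$\Phi^++\tfrac1{12}(\mu e^+/e)^2\le\Phi.$$

Thus condition (3.1) is inherited by the next iteration, and the $k$ ratios $(e^+/e)^2$ sum to at most $12\psi^2/\mu^2$. The inequality between the arithmetic and geometric means completes the proof. $\square$

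The complete algorithm has integer parameters $p\ge0$ and $k\ge2$. It begins with steepest descent steps $x\leftarrow x-\mu g$ from $x=0$, where $g$ is the forward difference gradient with step length $h$. Each step requires $n+1$ values and gives $e^+\le(1-\mu^2)e+\frac12\sqrt n\,h$. Hence $j$ steps provide

$$e\le\exp(-\mu^2j)+\tfrac12\varepsilon. \tag{3.3}$$

We take the least $j$ such that $\exp(-\mu^2j)\le\frac12\rho_0$. Then $e\le\rho_0$ has been achieved with at most $cn\log n$ values.

Next there is an *opening phase*. For the class $\mathcal F_n$, we form the initial model and make $k$ iterations. For the class $\mathcal G_n$, we take $k$ more steepest descent steps and then form the initial model. In both cases the initial model is the update of $\frac12\|x\|^2$ for points in standard position, with the coordinate basis and the spare point $x-hb_1$.

Finally there are $p$ *cycles*, each of which is a sweep followed by $k$ iterations. The last centre is returned as $z$, unless termination has occurred earlier.

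**Theorem 1:** Let $p\ge0$ and $k\ge2$ be integers. The accuracy $\|z-x^*\|\le\varepsilon$ is achieved by a deterministic algorithm with at most

$$p\,m^*+(p+1)\,k\,(2n+1)+cn\log n \tag{3.4}$$

function values in each of the following cases:

(a) $F\in\mathcal F_n$ and $\log(1/\varepsilon)\le(k/2)^{p+1}\log k$;

(b) $F\in\mathcal G_n$ and $\log(1/\varepsilon)\le\mu^2k\,(k/2)^p$.

**Proof:** If $\varepsilon>\rho_0$, the preliminary steepest descent steps are sufficient, with $\varepsilon$ replaced by $\rho_0$. Otherwise we apply the whole algorithm, which uses at most the number (3.4) of values. Lemma 2 shows that any early termination is satisfactory, so we assume that none occurs, and we follow the quantity $\rho=\max\{e,\varepsilon\}$.

In case (a), condition (1.3) implies that the initial model has $\|E\|_F^2\le\mu^2/64+4\rho_0^2$. Thus condition (3.1) holds with $\psi=\mu/5$, and the opening phase ends with $\rho\le\max\{\rho_0k^{-k/2},\varepsilon\}$. In case (b), inequality (3.3) shows that it ends with $\rho\le\max\{\rho_0\exp(-\mu^2k),\varepsilon\}$.

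If a cycle begins with $\rho\le\rho_0$, then after its sweep the bound (2.3) gives

$$\Phi\le4n^2\rho^2+29n\rho^2\le19n^2\rho^2\le\mu^2\rho/12.$$

By Lemma 2 with $\psi^2=\mu^2\rho/12$, the cycle replaces $\rho$ by at most $\max\{\rho^{k/2},\varepsilon\}$. The theorem follows by applying this remark $p$ times. $\square$

## 4. A property of decreasing sequences of matrices

We now turn to lower bounds, and begin with the idea behind them. Each new function value imposes one linear condition on an unknown quadratic. Therefore the set of possible minimizers loses at most one dimension at a time. If it shrinks to a point, its tangent spaces run through a complete chain of subspaces.

It will be found that, after a change of variables, any perturbation of $\nabla^2F$ that remains undetected must map each of these subspaces into the next smaller one. Such a matrix is nilpotent. It is also real and symmetric, so it is zero. The following lemma is a quantitative form of this argument, in which ellipsoids take the place of subspaces.

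**Lemma 3:** Let $N$ and $K$ be positive integers, let $\Gamma\ge1$ and $\theta>0$ satisfy $12N\Gamma^2\theta\le1$, and let $t_k=\frac12\theta^{k+1}$. Let $\Sigma_0\succeq\Sigma_1\succeq\cdots\succeq\Sigma_N\succeq0$ be $n\times n$ matrices whose successive differences have rank at most one, with

$$\Sigma_0\succeq\tfrac12I\qquad\text{and}\qquad\Sigma_N\preceq t_KI. \tag{4.1}$$

Let $\mathcal H$ be a linear space of real symmetric matrices such that

$$H\,\Sigma_{j-1}H\preceq\Gamma^2\|H\|_F^2\,(\Sigma_j+t_KI),\qquad H\in\mathcal H,\quad j=1,\ldots,N. \tag{4.2}$$

Then $\dim\mathcal H\le4nN/K$.

**Proof:** We introduce the matrices

$$P_j^k=\Sigma_j(\Sigma_j+t_kI)^{-1}=I-t_k(\Sigma_j+t_kI)^{-1}.$$

They lie between $0$ and $I$, they decrease with $j$, and they increase with $k$.

Let $k$ be fixed in $\{0,\ldots,K-1\}$. The Sherman–Morrison formula gives $P_{j-1}^k-P_j^k=w_jw_j^T$ for some vectors $w_j$ with $\|w_j\|\le1$. The conditions (4.1) imply

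$$T:=\sum_{j=1}^Nw_jw_j^T=P_0^k-P_N^k\succeq(1-2\theta)I.$$

We also have $\sum_{i\le j}w_iw_i^T\preceq I-P_j^k$. Hence every $H\in\mathcal H$ with $\|H\|_F=1$ satisfies

$$(1-2\theta)^2\le\operatorname{tr}(HTHT)=\sum_{i,j}(w_i^THw_j)^2\le2\sum_{j=1}^Nw_j^TH\,(I-P_j^k)\,Hw_j. \tag{4.3}$$

We split $I-P_j^k$ into $I-P_j^{k+1}$ and $X_j^k=P_j^{k+1}-P_j^k\succeq0$. Because $w_jw_j^T\preceq P_{j-1}^k\preceq\Sigma_{j-1}/t_k$, assumption (4.2) yields

$$(Hw_j)(Hw_j)^T\preceq(\Gamma^2/t_k)\,(\Sigma_j+t_{k+1}I).$$

It follows that

$$w_j^TH\,(I-P_j^{k+1})\,Hw_j\le\Gamma^2t_{k+1}/t_k=\Gamma^2\theta.$$

The condition on $\theta$ gives $(1-2\theta)^2-2N\Gamma^2\theta\ge\frac12$. Therefore inequality (4.3) implies

$$1\le4\sum_{j=1}^Nw_j^THX_j^kHw_j. \tag{4.4}$$

We sum this bound over an orthonormal basis of $\mathcal H$. For any vector $y$, Bessel's inequality provides

$$\sum_H(y^THw_j)^2=\sum_H\langle H,yw_j^T\rangle^2\le\|y\|^2.$$

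By letting $y$ run through the eigenvectors of $X_j^k$, we obtain

$$\dim\mathcal H\le4\sum_{j=1}^N\operatorname{tr}X_j^k,\qquad k=0,\ldots,K-1.$$

Finally we add these $K$ inequalities. For each $j$ the traces sum to $\operatorname{tr}(P_j^K-P_j^0)\le n$, which gives the required result. $\square$

## 5. The minimization of quadratic functions

Let $\nu=m^*-1=\frac12n(n+3)$, and note that $\nu\le\frac54n^2$. We identify $\mathbb R^\nu$ with the space of pairs $\xi=(g_\xi,E_\xi)$, where $g_\xi\in\mathbb R^n$, where $E_\xi$ is symmetric, and where $\|\xi\|^2=\|g_\xi\|^2+\|E_\xi\|_F^2$. For a small number $\delta>0$, we consider the quadratics

$$F_\xi(x)=\tfrac12\|x\|^2+\delta^2\big(g_\xi^Tx+\tfrac12x^TE_\xi x\big). \tag{5.1}$$

Let $\Omega=\{\xi:\|\xi\|<1/\delta\}$. If $\xi\in\Omega$, the matrix $A=\nabla^2F_\xi$ satisfies $\|A-I\|_F<\delta$, and the minimizer

$$x(\xi)=-\delta^2A^{-1}g_\xi$$

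has norm at most $2\delta$. We define the linear map $B:\mathbb R^\nu\to\mathbb R^n$, which depends on $\xi$, by $Bv=g_v+E_v\,x(\xi)$. Then the derivative of the minimizer along a direction $u\in\mathbb R^\nu$ is

$$\partial_ux=-\delta^2A^{-1}Bu. \tag{5.2}$$

We shall let $\xi$ be random, and we need one elementary estimate, which is an instance of Banach's indicatrix formula. Let $\phi$ be a real rational function whose numerator and denominator have degree at most $\ell$, and let $\tau$ be a standard normal variable. Then, for all $a\in\mathbb R$ and $r>0$,

$$\mathbb E\big[\,|\phi'(\tau)|\;\mathbf 1\{|\phi(\tau)-a|\le r\}\big]\le\ell\,r. \tag{5.3}$$

Indeed, a nonconstant $\phi$ takes each value at most $\ell$ times. Hence the integral of $|\phi'|$ over the relevant set is at most $2\ell r$, and the normal density is less than $\frac12$.

**Lemma 4:** Let $0<\delta\le n^{-14}$, let $K$ be a positive integer, and let $\xi$ be a standard normal vector in $\mathbb R^\nu$. Let a deterministic algorithm observe $N$ affine functionals of $\xi$, chosen adaptively, and then return $z\in\mathbb R^n$. If

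$$N<\frac{\nu K}{K+4n}, \tag{5.4}$$

then, with probability at least $1-\delta$, both $\xi\in\Omega$ and $\|z-x(\xi)\|>\delta^{14K}$ hold.

**Proof:** We may assume that the observations are $a_j^T\xi$, $j=1,\ldots,N$, where the vectors $a_j$ are orthonormal. Indeed, no information is lost by applying the Gram–Schmidt process, or by exchanging a redundant functional for a new one. Let $V_j$ be the orthogonal complement of $a_1,\ldots,a_j$, and let $\Pi_j$ be the orthogonal projection onto $V_j$.

The space $V_j$ is determined by the first $j-1$ observations. Further, by induction on $j$, the vector $\Pi_j\xi$ is standard normal in $V_j$, conditionally on the first $j$ observations. For $\xi\in\Omega$ we define

$$\Sigma_j=B\,\Pi_jB^T,\qquad j=0,\ldots,N.$$

These matrices decrease by terms of rank at most one, and $\Sigma_0\succeq I$. We set $\theta=\delta^9$ and $t=\frac14\theta^{K+1}$. We identify three events of small probability, and then show that the algorithm cannot succeed outside them.

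*The first event* is $\xi\notin\Omega$. Its probability is at most $\nu\delta^2$, by Markov's inequality.

*The second event* is that $\xi\in\Omega$, $\|z-x(\xi)\|\le r:=\delta^{14K}$ and $\|\Sigma_N\|>t$ all hold. We condition on all the observations, so $z$ and $V_N$ are fixed. On any line in $\mathbb R^\nu$ that meets $\Omega$, each component of $x(\xi)$ is rational of degree at most $n$, by Cramer's rule. We apply inequality (5.3) to each component, along each vector of an orthonormal basis of $V_N$. Using equation (5.2), we find

$$\mathbb E\big[\,\|\delta^2A^{-1}B\Pi_N\|\;\mathbf 1\{\xi\in\Omega,\ \|z-x(\xi)\|\le r\}\big]\le\nu n^2r.$$

On the second event this norm exceeds $\frac12\delta^2\sqrt t$. Hence its probability is at most

$$2\nu n^2r/(\delta^2\sqrt t)=4\nu n^2\delta^{9.5K-6.5}\le4\nu n^2\delta^3\le\delta^2.$$

*The third event* concerns the $n\times(\nu+n)$ matrices $C_j$ and the orthogonal projections $W_j$ that are defined by

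$$C_j=\big(B\Pi_j\ \ \ \sqrt t\,I\big),\qquad W_j=C_j^T(C_jC_j^T)^{-1}C_j,\qquad j=1,\ldots,N.$$

We condition on the first $j-1$ observations. Then $\Pi_j$ is fixed, while $\xi$ is still normally distributed along $V_{j-1}$. On a line parallel to $V_{j-1}$ that meets $\Omega$, the elements of $(\det A)\,C_j$ are polynomials of degree at most $n$. Therefore the elements of $W_j$ are rational of degree at most $2n^2$. They are also in $[-1,1]$, so inequality (5.3) applies with $r=1$.

Let $Y_j$ be the greatest value of $\|\partial_uW_j\|$ over unit vectors $u\in V_{j-1}$. Summation over the elements of $W_j$ and over an orthonormal basis of $V_{j-1}$ gives

$$\mathbb E\big[Y_j\,\mathbf 1\{\xi\in\Omega\}\big]\le2n^2\,\nu\,(\nu+n)^2\le10n^8.$$

It is important that this bound is independent of $t$. The third event is that $\xi\in\Omega$ and $Y_j>\delta^{-2}$ for some $j$. Its probability is at most $10n^8\nu\delta^2$.

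The three probabilities sum to at most $14n^{10}\delta^2\le\delta$. It remains to derive a contradiction from the supposition that none of the events occurs and that $\|z-x(\xi)\|\le\delta^{14K}$. In this case $\Sigma_N\preceq tI$, so $N\ge1$, and

$$\|Bv\|\le\sqrt t\,\|v\|,\qquad v\in V_N. \tag{5.5}$$

Let $v$ be in $V_N$. The vector $\tilde v=(v,\,-Bv/\sqrt t)$ has norm at most $\sqrt2\,\|v\|$, and it satisfies $C_j\tilde v=0$ for every $j$. Hence, for $u\in V_{j-1}$, we have

$$(\partial_uW_j)\,\tilde v=C_j^T(C_jC_j^T)^{-1}(\partial_uC_j)\,\tilde v,\qquad\text{where}\qquad(\partial_uC_j)\,\tilde v=E_v\,\partial_ux.$$

Now $C_jC_j^T=\Sigma_j+tI$. By taking norms, and by using equation (5.2) and $Y_j\le\delta^{-2}$, we obtain

$$\big\|(\Sigma_j+tI)^{-1/2}E_vA^{-1}Bu\big\|\le\sqrt2\,\delta^{-4}\|v\|\,\|u\|,\qquad u\in V_{j-1}.$$

This statement is equivalent to the matrix inequality

$$E_vA^{-1}\Sigma_{j-1}A^{-1}E_v\preceq2\delta^{-8}\|v\|^2\,(\Sigma_j+tI). \tag{5.6}$$

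Because $A$ is positive definite, we can introduce the real symmetric matrices

$$\hat\Sigma_j=A^{-1/2}\Sigma_jA^{-1/2}\qquad\text{and}\qquad H_v=A^{-1/2}E_vA^{-1/2}.$$

Condition (5.5) gives $\|g_v\|\le(\sqrt t+2\delta)\|v\|\le\frac12\|v\|$, and therefore

$$\|v\|^2\le\tfrac43\|E_v\|_F^2\le2\|H_v\|_F^2.$$

In particular, $\mathcal H=\{H_v:v\in V_N\}$ has dimension $\nu-N$. Further, inequality (5.6) implies

$$H_v\hat\Sigma_{j-1}H_v\preceq4\delta^{-8}\|H_v\|_F^2\,(\hat\Sigma_j+2tI).$$

We also have $\hat\Sigma_0\succeq\frac12I$ and $\hat\Sigma_N\preceq2tI$, where $2t=\frac12\theta^{K+1}$. Lemma 3 is applicable with $\Gamma^2=4\delta^{-8}$, since $12N\Gamma^2\theta=48N\delta\le1$. It yields $\nu-N\le4nN/K$, which contradicts assumption (5.4). $\square$

The lemma accounts for $m^*-1$ parameters. The unknown constant term of $F$ costs one more function value, which gives the answer to Gear's question.

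**Theorem 2:** Let $n\ge2$.

(a) If an algorithm uses fewer than $m^*$ function values, then, for Lebesgue almost every strictly convex quadratic $F$, the probability that it returns $z=x^*$ is zero.

(b) Let $\mathcal Q_n$ be the set of quadratic functions in $\mathcal F_n$. There is a constant $c$ such that, for every positive integer $K$,

$$N(\mathcal Q_n,\varepsilon)\ge1+\frac{(m^*-1)K}{K+4n}\qquad\text{if}\qquad\log(1/\varepsilon)\ge cK\log n. \tag{5.7}$$

In particular, $N(\mathcal Q_n,\varepsilon)=(1-o(1))\,m^*$ if $\log(1/\varepsilon)\gg n\log n$, and $N(\mathcal Q_n,\varepsilon)=m^*$ if $\log(1/\varepsilon)\ge5c\,n^3\log n$.

**Proof:** We note that the choice $K=4n\nu\le5n^3$ makes the right hand side of condition (5.4) equal to $\nu^2/(\nu+1)$, which exceeds $\nu-1$. We let $y_1$ be the first point of evaluation, which depends only on the seed.

Suppose that assertion (a) fails for an algorithm that uses $\nu$ values. By Fubini's theorem, we can fix the seed, and then a value $f_1$ of $F(y_1)$, so that success occurs on a set $\mathcal A$ of positive measure in the space of quadratics modulo constants. Let a strictly convex quadratic be a point of density of $\mathcal A$. After an affine change of variables it is $\frac12\|x\|^2$.

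Then the probability that the random function (5.1) belongs to $\mathcal A$ tends to one as $\delta\to0$. On the other hand, when the algorithm is applied to $F_\xi-F_\xi(y_1)+f_1$, it observes only $\nu-1$ affine functionals of $\xi$. Lemma 4 with $K=4n\nu$ shows that its probability of success is at most $\delta$, which is a contradiction.

For assertion (b), we take $\delta=\min\{n^{-14},\mu/8\}$, and we choose $c$ so that the condition on $\varepsilon$ implies $\varepsilon\le\delta^{14K}$. We apply an algorithm with $N$ values to $F_\xi+f$, where $f$ is uniformly distributed on $[-L,L]$. This function is in $\mathcal Q_n$ whenever $\xi\in\Omega$.

For each seed and each $\xi$, the total variation distance between the distributions of $f$ and $f-F_\xi(y_1)$ tends to zero as $L\to\infty$. By dominated convergence, the probability of success differs by $o(1)$ from that for the function $F_\xi-F_\xi(y_1)+f$. For this function only $N-1$ functionals of $\xi$ are observed. If $N-1$ satisfied condition (5.4), then Lemma 4 would bound the overall probability of success by $\delta+o(1)$, although it has to be at least $\frac23(1-\delta)$. This proves the bound (5.7). The final statements follow, because $m^*$ suitable values determine a quadratic. $\square$

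## 6. The staircase

We obtain the higher steps by hiding a second random quadratic close to the minimizer of the first one, a third close to the minimizer of the second, and so on. Successive perturbations of this general kind are used by Brent, Winograd and Wolfe (1973) in one variable, and nested smooth perturbations are used by Dorn *et al.* (2026).

The Lipschitz condition (1.2) obliges a perturbation on a small region to have small second derivatives. Therefore we rely on the fact that the number of observations in Lemma 4 does not deteriorate as $\delta\to0$.

**Theorem 3:** There is a constant $c$ such that, for all positive integers $p$ and $K$ and all $n\ge2$,

$$N(\mathcal F_n,\varepsilon)\ge p\,\frac{(m^*-1)K}{K+4n}\qquad\text{if}\qquad\log(1/\varepsilon)\ge c\,(30K)^p\log n. \tag{6.1}$$

**Proof:** Let $\gamma\in(0,\frac14]$ be a small constant that depends only on $\mu$, and define

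$$\rho_1=\gamma n^{-7},\qquad\rho_{i+1}=\rho_i^{30K},\qquad\delta_i=\rho_i^2.$$

Let $\chi(u)$ be a fixed infinitely differentiable function of $\|u\|^2$, equal to one for $\|u\|\le\frac12$ and to zero for $\|u\|\ge1$. Its derivatives up to order three are bounded in operator norm independently of $n$. Let $\xi_1,\ldots,\xi_p$ be independent standard normal vectors in $\mathbb R^\nu$, except that $\xi_i$ is reset to zero if $\|\xi_i\|\ge1/\delta_i$.

We start from $F_0(x)=\frac12\|x\|^2$. Given $F_{i-1}$, we let $x_{i-1}$ be its minimizer, we put $A_{i-1}=\nabla^2F_{i-1}(x_{i-1})$, and we define

$$u_i(x)=A_{i-1}^{1/2}(x-x_{i-1})/\rho_i,\qquad U_i=\{x:\|u_i(x)\|<1\}.$$

For $i\le p$, the next function is

$$F_i=F_{i-1}+\rho_i^2\,\delta_i^2\,\chi(u_i)\big(g_{\xi_i}^Tu_i+\tfrac12u_i^TE_{\xi_i}u_i\big). \tag{6.2}$$

We check by induction that $F_i\in\mathcal F_n$. If the eigenvalues of $A_{i-1}$ are in $[\frac12,2]$, then the second and third derivatives of $F_i-F_{i-1}$ are bounded in operator norm by absolute multiples of $\delta_i$ and of $\delta_i/\rho_i=\rho_i$, respectively. The Frobenius norm of the second derivative matrix is larger by at most the factor $\sqrt n$. Both $\sqrt n\sum_i\delta_i$ and $\sum_i\rho_i$ are at most $2\gamma$. Hence a sufficiently small $\gamma$ gives all the conditions on second derivatives in expressions (1.2) and (1.3).

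We also check by induction that $F_{i-1}$ is quadratic on $U_i$. If so, then on the set $\|u_i\|\le\frac12$ we have

$$F_i=F_{i-1}(x_{i-1})+\rho_i^2\,F_{\xi_i}(u_i),$$

where $F_{\xi_i}$ is the function (5.1) with $\delta=\delta_i$. Because $F_i$ is strictly convex, its minimizer is given by $u_i(x_i)=x(\xi_i)$. Every $x\in U_{i+1}$ therefore satisfies

$$\|u_i(x)-x(\xi_i)\|\le2\rho_{i+1}/\rho_i\le\rho_i^{28K}=\delta_i^{14K}. \tag{6.3}$$

Thus $U_{i+1}$ lies in the set $\|u_i\|\le\frac12$, where $F_i$ is quadratic. In particular $U_1\supset U_2\supset\cdots\supset U_{p+1}$, and $\|x_i\|\le1$, which completes both inductions.

Let $M=\lceil\nu K/(K+4n)\rceil$, and let an algorithm use $N<pM$ function values. Its *run* on a function is the sequence of its $N$ points of evaluation, followed by $z$. We call level $i$ *sound* if, in the run on $F_i$, none of the first $M$ terms that belong to $U_i$ belongs to $U_{i+1}$.

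We condition on the seed and on $\xi_1,\ldots,\xi_{i-1}$. Then values of $F_i$ outside $U_i$ are known, and each value inside $U_i$ is an affine functional of $\xi_i$, by equation (6.2). Hence, for $l\le M$, the $l$-th term of the run that belongs to $U_i$, if it exists, is the output of an algorithm that observes at most $M-1$ such functionals. We apply Lemma 4 to this algorithm, in the variables $u_i$. The exceptional event of the lemma includes the case when $\xi_i$ is reset.

It follows from inequality (6.3) that level $i$ is sound with probability at least $1-M\delta_i$. Since $M\sum_i\delta_i<\frac12$, all the levels are sound with probability greater than $\frac12$.

Suppose that all levels are sound and that the run on $F_p$ ends in $U_{p+1}$. The functions $F_p$ and $F_i$ are equal outside $U_{i+1}$. Therefore their runs agree up to and including the first term in $U_{i+1}$. By soundness, this term is preceded by at least $M$ evaluations in $U_i\setminus U_{i+1}$. These sets are disjoint for $i=1,\ldots,p$, so $N\ge pM$, which is a contradiction.

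Hence, with probability greater than $\frac12$, the output for $F_p$ is outside $U_{p+1}$, and then $\|z-x_p\|>\frac12\rho_{p+1}$. Thus there is a function in $\mathcal F_n$ for which the probability of achieving any accuracy $\varepsilon\le\frac12\rho_{p+1}$ is less than $\frac12$. The proof is completed by the bound $\log(2/\rho_{p+1})\le c\,(30K)^p\log n$. $\square$

We can now bring the two bounds together.

**Theorem 4:** Let $\mu\in(0,\frac12]$ and the integer $p\ge0$ be fixed, and let $\varepsilon_n=\exp(-\lambda_n)$, where $\lambda_n>0$. If $p\ge1$, assume that $\lambda_n/(n^p\log n)\to\infty$ as $n\to\infty$.

(a) If $\lambda_n/(n^{p+1}\log n)\to0$, then $N(\mathcal F_n,\varepsilon_n)/m^*\to p$.

(b) If $\lambda_n/n^{p+1}\to0$, then $N(\mathcal G_n,\varepsilon_n)/m^*\to p$.

In both cases the limit is attained by the algorithm of Section 3, for a suitable choice of $k$.

**Proof:** Let $\beta>0$ be fixed. For all sufficiently large $n$, the relevant case of Theorem 1 applies with $k=\lceil\beta n\rceil$. Therefore the upper limit of $N/m^*$ is at most $p+4(p+1)\beta$.

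If $p\ge1$, then for all sufficiently large $n$ Theorem 3 applies with $K=\lceil n/\beta\rceil$. Because $\mathcal F_n\subset\mathcal G_n$, the lower limit of $N/m^*$ is at least $p/(1+4\beta)$ for both classes. The result follows by letting $\beta$ tend to zero. $\square$

Part (a) is the law (1.5), and part (b) with $\lambda_n=n^a$ and $p=\lfloor a\rfloor$ is the law (1.4).

The case $p=0$ shows that $o(n^2)$ values suffice on $\mathcal F_n$ when $\lambda_n=o(n\log n)$. Conversely, suppose that $\lambda_n/(n\log n)$ is bounded away from zero on a subsequence. Then expression (5.7) applies there with $K$ proportional to $n$, so a fixed fraction of $m^*$ values is necessary. This proves the equivalence that is stated after expression (1.5).

## 7. Discussion

Theorem 4 confirms Powell's view that an accurate solution need not require an accurate model, and it shows where that view ceases to apply. On $\mathcal F_n$, the opening phase of Section 3 gains $o(n\log n)$ digits from $o(n^2)$ values, without any sweep. Here the property (1.1) does real work, since it provides the factor $\log n$ that is absent from our bound for steepest descent. Theorem 2 shows that no other use of $o(n^2)$ function values can reach order $n\log n$ digits in the worst case.

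The theorem also bears on the choice of $m$, which Powell left open. In the ranges of accuracy that it covers, the least admissible value $m=n+2$ already gives the best possible limit of $N/m^*$.

The lower bounds make little use of the nature of function values. Lemma 4 allows arbitrary linear functionals. The proof of Theorem 3 needs only that each observation is linear in $F$ and is unaffected by the perturbation (6.2) when it is made at a point outside $U_i$. Hence the laws (1.4) and (1.5) are unchanged if the algorithm may request, for the price of one function value, any single first or second directional derivative.

The positive definiteness of $\nabla^2F$, on the other hand, is used in an essential way. It provides the real symmetric matrices $H_v$ in the proof of Lemma 4.

The results have several limitations. They assume exact arithmetic, and the accuracies on the higher steps are far beyond ordinary floating point precision when $n$ is large. The algorithm of Section 3 is designed to attain a bound. Its tiny step length $h$ would be unsuitable in the presence of noise, it has not been tested numerically, and nothing is proved here about the choice of interpolation points in existing software.

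We have not determined the limit of $N/m^*$ when $\log(1/\varepsilon)$ is comparable to $n^p\log n$, which is where the staircase for $\mathcal F_n$ rises. Nor do we know whether $(1-o(1))\,m^*$ values are necessary at moderate accuracy when the condition number grows like a high power of $n$.
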